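\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ON}[1]{\mathcal{O}_{#1}}
\newcommand{\T}{{\sf T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Jacobi-Type Algorithms Can Miss the Dominant Source]
{Jacobi-Type Algorithms Can Miss the Dominant Source in the
$\ell_1$ Diagonalization of Real Third-Order Cumulant Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}


\keywords{independent component analysis, Jacobi-type algorithms,
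higher-order cumulant tensors, spurious local maxima, orthogonal group}

\subjclass[2020]{15A69, 65K10, 90C26, 94A12}

\begin{abstract}
Sums of absolute skewnesses or kurtoses are classical contrasts for
independent component analysis (ICA), and Jacobi-type algorithms with
convergent iterates have recently been constructed for them. We ask whether
such algorithms separate the sources when the real ICA model holds exactly.
For skewness, we prove that they need not. For every sufficiently large
number $n$ of sources, we construct a model in which one skewness is of order
$n$ times the others, together with an open set of starting points. From this
set, every ascent method that changes at most $cn^{1/3}$ outputs per step
stays below one fifth of the optimal value, and no output ever has
correlation above $2/\sqrt n$ with the dominant source. This holds even if all
subproblems are solved globally, and it survives small perturbations of the
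objective. For plane rotations we give an explicit example with $n=817$.
For kurtosis, with $n$ large and one dominant source whose kurtosis has the
opposite sign to the others, we construct nondegenerate local maximizers that
miss this source and attain only an $O(n^{-1/2})$ fraction of the optimum.
These attract the gradient flow; we do not show that they trap Jacobi methods.
\end{abstract}

\maketitle

\section{Introduction}

Let $s_0,\ldots,s_{n-1}$ be independent real random variables with mean zero,
variance one and nonzero $d$th-order cumulants $\kappa_0,\ldots,\kappa_{n-1}$,
where $d\geq3$. In \emph{independent component analysis} (ICA)
\cite{comon1994,handbook}, the whitened observations are $\mathbf z=A\mathbf s$
with an unknown $A$ in the orthogonal group $\ON n$. The sources are estimated
by $U^\T\mathbf z$ with $U\in\ON n$. Put $Q=A^\T U$, so that $Q_{ip}$ is the
correlation between source $i$ and output $p$. In this paper, we study the
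\emph{$\ell_1$ diagonalization} of the cumulant tensor of $\mathbf z$
\cite{moreau1996,LCDU}, which in these coordinates is
\begin{equation}\label{eq:f}
\max_{Q\in\ON n} f(Q)=\sum_{p=0}^{n-1}|g_p(Q)|,
\qquad g_p(Q)=\sum_{i=0}^{n-1}\kappa_iQ_{ip}^d .
\end{equation}
The maximum is $f_{\max}=\sum_i|\kappa_i|$. It is attained exactly on the
group $\Pi$ of signed permutation matrices, that is, at the separating
solutions. Any other local maximizer is called \emph{spurious}.
Two orders are used in practice.
\begin{itemize}
\item[(i)] For $d=3$, $f$ is the \emph{absolute-skewness} contrast. The signs
of the $\kappa_i$ are immaterial, since $s_i$ may be replaced by $-s_i$.
\item[(ii)] For $d=4$, $f$ is the \emph{absolute-kurtosis} or
\emph{kurtosis-sum} contrast. One of its attractions is that the $\kappa_i$
may have different signs.
\end{itemize}

Li, Cai, Ding and Usevich \cite{LCDU} recently introduced the Jacobi-SubG
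algorithm for \eqref{eq:f}. They proved that its iterates converge from every
starting point at which all $g_p$ are nonzero. Their theorem does not say
whether the limit separates the sources, even when the model is exact.

Earlier results suggest that it should. The one-output kurtosis criterion has
no spurious local maxima, which is the basis of deflation methods
\cite{delfosse1995,zarzoso2010}. Ge and Ma \cite{gema2008} proved the same for
the kurtosis-sum contrast with two sources, and reported that their ascent
algorithm always succeeded in simulations. When $d=4$ and all $\kappa_i$ are
equal, the absence of spurious local maxima in every dimension was conjectured
in \cite{zhai2020} and proved by Boumal \cite{boumal2024} and, independently,
by Jin \cite{jin2026}. Spurious solutions are known for entropy and likelihood
criteria and for other nonlinearities \cite{vrins2005,gema2010,wei2014}, and
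cumulant contrasts have been described as more robust in this respect
\cite{vrins2005}. For the squared objective and general third-order tensors,
pairwise, local and global optimality are compared in \cite{LUC2019}.

We show that the expectation fails in the exact model. The cause is a single
source whose cumulant is much larger than the others, and this is the source
that is lost. The main contributions are as follows.
\begin{itemize}
\item For $d=3$ and all large $n$, we construct a spurious local maximizer
that traps every ascent method changing at most $cn^{1/3}$ columns per step,
from an open set of starting points (Theorem~\ref{thm:skew}). This covers
Jacobi-SubG and the cyclic Jacobi method with exact subproblem solves. No pair
selection rule or subproblem solver can therefore make a monotone Jacobi
method for this contrast succeed from almost every start in every model.
\item For $d=4$, mixed signs and all large $n$, we construct nondegenerate
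local maximizers whose value is $O(n^{-1/2})f_{\max}$
(Theorem~\ref{thm:kurt}). Thus the two-source theorem of \cite{gema2008}
does not extend to all $n$, even in the weak form of a constant-factor
guarantee.
\item We give two instances that can be checked by hand: a trap for plane
rotations with $d=3$ and $n=817$, and a spurious local maximizer with $d=4$
and $n=12$.
\end{itemize}

The constructions share one mechanism. The dominant source is spread almost
evenly over many outputs, and it lowers the cumulant of each of them.
Concentrating it a little therefore decreases $f$. The other $n-1$ sources
occupy $n-1$ outputs, so one output is left over. The difficulty is that this
output tends to take the sign of the dominant source, and the absolute value
in \eqref{eq:f} then draws that source into it. We find a narrow range of
parameters in which the small contributions of the other sources prevent this.

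\begin{remark}
All results concern the real model, and they are worst-case statements. We do
not estimate the size of the open sets, and we do not claim that failure is
likely from a random start. The cumulants used below belong to actual sources.
Every real number is the skewness of a two-point law, and every number in
$[-2,\infty)$ is the kurtosis of a symmetric law on at most three points.
Multiplying $\kappa$ by a nonzero constant only rescales $f$.
\end{remark}

The paper is organized as follows. Section~\ref{sec:prelim} computes the
Hessian on a family of reflections. Section~\ref{sec:main} gives a criterion
for traps and states the main theorems, which are proved in
Sections~\ref{sec:third} and~\ref{sec:fourth}. Explicit examples and
concluding remarks follow in Sections~\ref{sec:examples}
and~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Optimality conditions}
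Indices start at $0$. We write $\|\cdot\|$ for the Euclidean norm,
$\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and
$x\wedge u=xu^\T-ux^\T$. A local maximizer is \emph{nondegenerate} if the
function is smooth near it and has a negative definite Riemannian Hessian
there.

Near a point at which all $g_p$ are positive, $f=\sum_pg_p$ has the form
\[
L(Q)=\sum_{i,p}\psi_i(Q_{ip}).
\]
For any such $L$, with $\psi_i$ smooth near the entries of row $i$, put
$\chi_i=\psi_i'/d$, $M=(\chi_i(Q_{ip}))_{i,p}$ and $S=MQ^\T$.
Let $\Omega$ be skew-symmetric. The derivative of $L(e^{t\Omega}Q)$ at $t=0$
is $d\langle S,\Omega\rangle$, so $Q$ is stationary if and only if $S$ is
symmetric. In that case the second derivative is $d\cdot H(\Omega)$, where
\begin{equation}\label{eq:H}
H(\Omega)=\sum_{i,p}\chi_i'(Q_{ip})\,(\Omega Q)_{ip}^2-\tr(\Omega^\T S\Omega).
\end{equation}
If $\Omega=x\wedge u$ with $x\perp u$ and $\|u\|=1$, the trace in \eqref{eq:H}
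equals $x^\T Sx+\|x\|^2u^\T Su$.

\subsection{A family of reflections}
Let $m\geq5$ and $0<\gamma<1$. Define
\begin{equation}\label{eq:Qgamma}
s=\sqrt{1-\gamma^2},\quad \sigma=\frac{s}{\sqrt m},\quad
\tau=\frac{1+\gamma}{m},\qquad
Q_\gamma=\begin{bmatrix}\gamma&\sigma\one^\T\\
\sigma\one&I_m-\tau\one\one^\T\end{bmatrix}.
\end{equation}
We identify $\one$ with $e_1+\cdots+e_m$. Let $v=\one/\sqrt m$ and
$V=\{e_0,v\}^\perp$. Then $Q_\gamma$ is the identity on $V$ and acts as
$\left[\begin{smallmatrix}\gamma&s\\s&-\gamma\end{smallmatrix}\right]$
in the basis $(e_0,v)$. Hence $Q_\gamma\in\ON{m+1}$.

Let $\psi$ be smooth on $(0,\infty)$, put $\chi=\psi'/d$, and consider
\begin{equation}\label{eq:Lpsi}
L(Q)=\sum_{p=0}^m\psi(Q_{0p})+\sum_{i=1}^m\sum_{p=0}^mQ_{ip}^d .
\end{equation}
We use the abbreviations
\begin{gather*}
\nu=\sigma^{d-2},\qquad \vartheta=(-\tau)^{d-2},\qquad
\omega=\frac{(1-\tau)^{d-2}-\vartheta}{m},\\
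\lambda=(1-\tau)^{d-1}-(-\tau)^{d-1},\qquad \mu=\lambda+m(-\tau)^{d-1},\\
B_0=\frac{\chi(\gamma)}{\gamma},\qquad B=\frac{\chi(\sigma)}{\sigma},\qquad
S_0=B_0\gamma^2+Bs^2,\qquad S_1=\nu s^2-\mu\gamma .
\end{gather*}

The next lemma splits the Hessian by permutation symmetry. This device is
standard; see \cite{arjevani2020} for its use on spurious minima of neural
networks. Highly symmetric orthogonal matrices are also studied as local
extrema of entrywise norms in \cite{banica2013}.

\begin{lemma}\label{lem:family}
The matrix $Q_\gamma$ is stationary for \eqref{eq:Lpsi} if and only if
\begin{equation}\label{eq:stat}
\gamma(B_0-B)=\mu+\gamma\nu .
\end{equation}
It is then a nondegenerate local maximizer provided that $h_1<0$, $h_2<0$ and
the symmetric $2\times2$ matrix $C$ is negative definite, where
\begin{align*}
h_1&=(d-1)\vartheta-\lambda,\\
h_2&=\chi'(\gamma)s^2+\chi'(\sigma)\gamma^2
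+(d-1)\bigl(\nu\gamma^2+(\vartheta+\omega)s^2\bigr)-S_0-S_1,\\
C_{11}&=\chi'(\sigma)+(d-1)\bigl(\nu\gamma^2+(\vartheta+\omega)s^2\bigr)
-\lambda-S_0,\\
C_{22}&=(d-1)\bigl(\nu s^2+\vartheta(1+\gamma^2)+\omega(1+\gamma)^2\bigr)
-\lambda-S_1,\\
C_{12}&=(d-1)s\bigl(\nu\gamma-\vartheta\gamma-\omega(1+\gamma)\bigr)
-s(\mu+\gamma\nu).
\end{align*}
\end{lemma}

\begin{proof}
Both $M$ and $S$ act on $V$ as multiplication by $\lambda$. In the basis
$(e_0,v)$,
\[
M=\begin{bmatrix}B_0\gamma&Bs\\ \nu s&\mu\end{bmatrix},\qquad
S=\begin{bmatrix}S_0&\gamma s(B_0-B)\\ s(\mu+\gamma\nu)&S_1\end{bmatrix}.
\]
This proves \eqref{eq:stat}. With $X=\Omega Q_\gamma$, the sum in
\eqref{eq:H} is
\begin{equation}\label{eq:sum}
\chi'(\gamma)X_{00}^2+\chi'(\sigma)\sum_{p\geq1}X_{0p}^2
+(d-1)\Bigl(\nu\sum_{i\geq1}X_{i0}^2+\vartheta\sum_{i,p\geq1}X_{ip}^2
+m\omega\sum_{i\geq1}X_{ii}^2\Bigr).
\end{equation}
The form $H$ is invariant under simultaneous permutations of the row and
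column indices $1,\ldots,m$. Under this action the skew-symmetric matrices
decompose as
\[
\textstyle\bigwedge^2V\ \oplus\ \RR(e_0\wedge v)\ \oplus\
(e_0\wedge V)\ \oplus\ (v\wedge V).
\]
The representations $\bigwedge^2V$, $\RR$ and $V$ are absolutely irreducible
and pairwise nonisomorphic. By Schur's lemma, it suffices to show that $H<0$
on nonzero matrices of the following three types.

If $\Omega\in\bigwedge^2V$, then $X=\Omega$ vanishes on the diagonal and in
row and column $0$. Hence $H(\Omega)=h_1\|\Omega\|_F^2$.

If $\Omega=e_0\wedge v$, then
$X=se_0e_0^\T-\gamma(e_0v^\T+ve_0^\T)-svv^\T$, and $H(\Omega)=h_2$.

Finally, let $\Omega=(\alpha e_0+\beta v)\wedge u$ with a unit vector
$u\in V$. Put $\alpha'=\gamma\alpha+s\beta$ and $\beta'=s\alpha-\gamma\beta$.
For $i,p\geq1$ we have
\[
X_{00}=0,\quad X_{0p}=\alpha u_p,\quad X_{i0}=-\alpha'u_i,\quad
X_{ip}=(\beta u_p-\beta'u_i)/\sqrt m .
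\]
Thus \eqref{eq:sum} equals
\[
\chi'(\sigma)\alpha^2+(d-1)\bigl(\nu\alpha'^2+\vartheta(\beta^2+\beta'^2)
+\omega(\beta-\beta')^2\bigr).
\]
The trace in \eqref{eq:H} is
$(\lambda+S_0)\alpha^2+2s(\mu+\gamma\nu)\alpha\beta+(\lambda+S_1)\beta^2$.
Subtracting gives
$H(\Omega)=C_{11}\alpha^2+2C_{12}\alpha\beta+C_{22}\beta^2$.
\end{proof}

\section{Traps for Jacobi-type algorithms}\label{sec:main}

\subsection{Block ascent sequences}
A Jacobi method may make a large rotation in a single plane, so it can leave a
strict local maximizer. A trap requires more than local optimality.

\begin{definition}
A matrix $G\in\ON n$ is a \emph{$k$-block transformation} if it agrees with
the identity outside a principal submatrix of order at most $k$.
A \emph{$k$-block ascent sequence} for a function $\widetilde f$ on $\ON n$
is a sequence $Q_{t+1}=Q_tG_t$ in which each $G_t$ is a $k$-block
transformation and $\widetilde f(Q_{t+1})\geq\widetilde f(Q_t)$.
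A point $Q_*$ is \emph{$k$-optimal} if $f(Q_*G)<f(Q_*)$ for every $k$-block
transformation $G\notin\Pi$.
\end{definition}

The update $U\mapsto UG$ corresponds to $Q\mapsto QG$. Therefore Jacobi-SubG
and Jacobi-Cyclic \cite[Sections~3 and~6.1]{LCDU} generate $2$-block ascent
sequences, whatever their parameters. The following criterion is proved in
Appendix~\ref{app}.

\begin{proposition}\label{prop:trap}
Let $Q_*$ be a $k$-optimal strict local maximizer of $f$, and let
$\varrho>0$. There exist $\eta>0$ and an open neighborhood $\mathcal U$ of
$Q_*$ with the following property. If $\sup|\widetilde f-f|\leq\eta$, then
every $k$-block ascent sequence for $\widetilde f$ that starts in
$\mathcal U$ satisfies, for all $t$,
\[
\min_{G\in\Pi}\|Q_t-Q_*G\|_F\leq\varrho,\qquad f(Q_t)\leq f(Q_*).
\]
\end{proposition}

\subsection{Main results}

\begin{theorem}[Traps for the absolute-skewness contrast]\label{thm:skew}
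Let $d=3$. There is a constant $c>0$ such that, for every sufficiently large
$n$, there exist
\[
\kappa=(-K,1,\ldots,1),\qquad K=\tfrac{25}{6}n+O(1),
\]
a nondegenerate local maximizer $Q_*$ of $f$, an open neighborhood
$\mathcal U$ of $Q_*$ on which all $g_p$ are positive, and $\eta>0$ with the
following property. If $\sup|\widetilde f-f|\leq\eta$ and $k\leq cn^{1/3}$,
then every $k$-block ascent sequence for $\widetilde f$ that starts in
$\mathcal U$ satisfies, for all $t$,
\[
f(Q_t)<\tfrac15f_{\max},\qquad \max_p|(Q_t)_{0p}|\leq\frac{2}{\sqrt n}.
\]
\end{theorem}

\begin{theorem}[Poor local maxima of the absolute-kurtosis contrast]
\label{thm:kurt}
Let $d=4$. There is a constant $C_0$ such that, for every sufficiently large
$n$, there exist $\kappa$ with $-\kappa_0>\kappa_i>0$ for all $i\geq1$, and a
nondegenerate local maximizer $Q_*$ of $f$, such that all $g_p(Q_*)$ are
positive and
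\[
f(Q_*)\leq\frac{C_0}{\sqrt n}f_{\max},\qquad
\max_p|(Q_*)_{0p}|\leq\frac{C_0}{\sqrt n}.
\]
\end{theorem}

\begin{remark}
The starting points in Theorem~\ref{thm:skew} satisfy the initialization
condition of \cite{LCDU}. Since $Q_0=A^\T U_0$, any fixed initialization
$U_0$ fails for an open set of mixing matrices. The contrast computed from
independent samples converges to $f$ uniformly and almost surely, so the
theorem also applies to it once the sample is large enough. The maximizers in
Theorem~\ref{thm:kurt} are nondegenerate. They therefore attract the gradient
flow from an open set and persist under small perturbations of the tensor.
\end{remark}

\section{The third-order cumulant tensor case}\label{sec:third}

In this section $d=3$ and $n=m+1$. In \eqref{eq:Qgamma}, choose $\gamma$ so
that $\gamma=\frac35\sigma$. This means $\sigma=(m+\frac9{25})^{-1/2}$. Set
\begin{equation}\label{eq:K}
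Q_*=Q_\gamma,\qquad \kappa=(-K,1,\ldots,1),\qquad
K=\frac{\mu+\gamma\sigma}{\gamma(\sigma-\gamma)} .
\end{equation}
Here $\nu=\sigma$, $\vartheta=-\tau$, $\omega=1/m$, $\lambda=1-2\tau$ and
$\mu=1-2\tau+m\tau^2$. Since $\tau=O(\sigma^2)$, we have
$K\sigma^2=\frac{25}{6}+O(\sigma^2)$, and so $K=\frac{25}{6}m+O(1)$.

\subsection{Local optimality}

\begin{lemma}\label{lem:skewlocal}
For large $m$, the matrix $Q_*$ is a nondegenerate local maximizer of $f$, and
\[
g_0(Q_*)=\tfrac1{10}\sigma+O(\sigma^3),\qquad
g_p(Q_*)=1+O(\sigma)\quad(p\geq1).
\]
\end{lemma}

\begin{proof}
Directly from \eqref{eq:Qgamma},
\[
g_0=m\sigma^3-K\gamma^3
=\bigl(1-\tfrac{25}{6}\cdot\tfrac{27}{125}\bigr)\sigma+O(\sigma^3),\qquad
g_p=(1-\tau)^3-(m-1)\tau^3-K\sigma^3 .
\]
These are positive for large $m$. Near $Q_*$, the function $f$ is therefore
\eqref{eq:Lpsi} with $\chi(x)=-Kx^2$. The choice of $K$ in \eqref{eq:K} is
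exactly \eqref{eq:stat}. We have $S_0=-K\sigma+O(\sigma)$ and
$S_1=O(\sigma)$. Hence
\[
h_1=-1,\qquad h_2=-\tfrac15K\sigma+O(\sigma),\qquad
C=-\begin{bmatrix}K\sigma+1&1\\1&1\end{bmatrix}+O(\sigma).
\]
Since $K\sigma\to\infty$, Lemma~\ref{lem:family} applies.
\end{proof}

The same computation with $\gamma=x\sigma$ shows where the ratio $3/5$ comes
from. To leading order, $h_2<0$ requires $x>1/2$, while $g_0>0$ requires
$x<(\sqrt5-1)/2$.

\subsection{Global optimality on blocks}

\begin{lemma}\label{lem:block}
There is a constant $c>0$ such that, for large $m$, the matrix $Q_*$ is
$k$-optimal for every $k\leq cn^{1/3}$.
\end{lemma}

\begin{proof}
Let $G$ be a block transformation acting on an index set $J$. After enlarging
$J$, we may assume that $0\in J$ and $\ell=|J|\leq cn^{1/3}+1$. Fix $c$ with
$20c^{3/2}<10^{-4}$. For large $m$ we then have
\[
\varepsilon:=20\sigma\ell^{3/2}\leq10^{-4},
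\]
and $\sigma\ell\to0$ uniformly in $J$.

Let $R$ be the restriction of $G$ to $\RR^J$, with columns $r_p$ for $p\in J$.
For $r\in\RR^J$, put $T(r)=\sum_i\kappa_i(Q_*r)_i^3$. Then
\[
f(Q_*G)-f(Q_*)=F(R)-F(I),\qquad F(R)=\sum_{p\in J}|T(r_p)| .
\]
We assume that $F(R)\geq F(I)$ and show that $R$ is a signed permutation.

\emph{Step 1: the restricted tensor is nearly diagonal.}
Put $J'=J\setminus\{0\}$, $\one_J=\sum_{i\in J'}e_i$,
$y=\gamma e_0+\sigma\one_J$ and $z=\sigma e_0-\tau\one_J$. For $r\in\RR^J$,
we have $(Q_*r)_0=y^\T r$ and $(Q_*r)_i=r_i+z^\T r$ for $1\leq i\leq m$.
Hence $T(r)=\sum_{i\in J'}r_i^3+E(r)$, where
\[
E(r)=3(z^\T r)\sum_{i\in J'}r_i^2+3(z^\T r)^2(\one_J^\T r)
+m(z^\T r)^3-K(y^\T r)^3 .
\]
For large $m$ we have $\|z\|\leq2\sigma$, $\|y\|\leq\sigma\sqrt\ell$ and
$K\sigma^2\leq5$. So $E$ is a sum of products
$(a_1^\T r)(a_2^\T r)(a_3^\T r)$ for which the sum of
$\|a_1\|\|a_2\|\|a_3\|$ is at most
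\[
6\sigma\ell+12\sigma^2\sqrt\ell+8\sigma+5\sigma\ell^{3/2}\leq\varepsilon .
\]
Treating each product separately gives, for $\|r\|\leq1$ and $p\in J$,
\begin{equation}\label{eq:E}
\sum_{q\in J}|E(r_q)|\leq\varepsilon,\qquad
|E(r)-E(e_p)-\nabla E(e_p)^\T(r-e_p)|\leq3\varepsilon\|r-e_p\|^2 .
\end{equation}
The first bound holds for any orthonormal basis $(r_q)$, by the
Cauchy--Schwarz inequality. The second holds because
$\|\nabla^2E\|_2\leq6\varepsilon$ on the unit ball.

Let $\Gamma$ be the matrix with columns $\nabla E(e_p)$, $p\in J$. Each
product contributes three matrices of the form $a_1(a_2\circ a_3)^\T$, where
$\circ$ is the entrywise product. Thus $\|\Gamma\|_2\leq3\varepsilon$.
By Lemma~\ref{lem:skewlocal}, the identity is stationary for
$R\mapsto\sum_pT(r_p)$, so the matrix with columns $\nabla T(e_p)$ is
symmetric. It differs from $\Gamma$ by a diagonal matrix. Hence $\Gamma$ is
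symmetric. Since $R+R^\T-2I=-(R-I)^\T(R-I)$, we get
$\langle\Gamma,R-I\rangle\leq\frac32\varepsilon\|R-I\|_F^2$. With
\eqref{eq:E}, this gives, for every orthogonal $R$,
\begin{equation}\label{eq:E2}
\sum_{p\in J}\bigl(E(r_p)-E(e_p)\bigr)\leq5\varepsilon\|R-I\|_F^2 .
\end{equation}

\emph{Step 2: $R$ is close to a signed permutation.}
For $i\in J'$, let $t_i=\max_p|R_{ip}|$, so that $\sum_p|R_{ip}|^3\leq t_i$.
By \eqref{eq:E},
\[
\ell-1-\varepsilon\leq F(I)\leq F(R)\leq\sum_{i\in J'}t_i+\varepsilon .
\]
Thus $\Delta:=\sum_{i\in J'}(1-t_i)\leq2\varepsilon$. In particular
$t_i>1/\sqrt2$, so these maxima lie in distinct columns. Multiplying $R$ on
the right by a signed permutation does not change $F$. We may therefore assume
that $R_{ii}=t_i$ for $i\in J'$ and that $R_{00}\geq0$. Then
\[
1-R_{00}\leq1-R_{00}^2=\sum_{i\in J'}R_{i0}^2
\leq\sum_{i\in J'}(1-t_i^2)\leq2\Delta .
\]
For $D=\|R-I\|_F$ this yields $D^2=2\tr(I-R)\leq6\Delta\leq12\varepsilon$,
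and so $D<0.035$. By \eqref{eq:E2},
\begin{equation}\label{eq:loss}
\sum_{p\in J}T(r_p)-F(I)\leq-\Delta+5\varepsilon D^2
\leq-\bigl(\tfrac16-5\varepsilon\bigr)D^2 .
\end{equation}
For $p\in J'$ we have $T(r_p)\geq t_p^3-(1-t_p^2)-\varepsilon>0$.
If also $T(r_0)\geq0$, then the left side of \eqref{eq:loss} is
$F(R)-F(I)\geq0$. Hence $D=0$, as required.

\emph{Step 3: output $0$ cannot change sign.}
Suppose that $T(r_0)<0$, so that $F(R)=\sum_pT(r_p)-2T(r_0)$. We have
$E(e_0)=g_0(Q_*)$ and
\[
\nabla E(e_0)=3\sigma^2\one_J+3m\sigma^2z-3K\gamma^2y,\qquad
b:=\|\nabla E(e_0)\|\leq13\sigma\sqrt\ell .
\]
By \eqref{eq:E}, $T(r_0)\geq g_0(Q_*)-bD-3\varepsilon D^2-D^3$.
Combining this with \eqref{eq:loss},
\begin{align*}
F(R)-F(I)&\leq-\bigl(\tfrac16-11\varepsilon-2D\bigr)D^2+2bD-2g_0(Q_*)\\
&\leq-\tfrac1{12}D^2+2bD-2g_0(Q_*)\ \leq\ 12b^2-2g_0(Q_*).
\end{align*}
Now $b^2\leq169\sigma^2\ell=o(\sigma)$, whereas $g_0(Q_*)\sim\sigma/10$.
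The right side is negative for large $m$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:skew}]
By Lemma~\ref{lem:skewlocal}, $f(Q_*)=m+O(\sqrt m)$, while
$f_{\max}=m+K=\frac{31}{6}m+O(1)$. Their ratio tends to
$\frac6{31}<\frac15$. The entries in row $0$ of $Q_*$ lie in
$(0,(n-1)^{-1/2}]$. By Lemma~\ref{lem:block}, we may apply
Proposition~\ref{prop:trap} with $k=\lfloor cn^{1/3}\rfloor$ and
$\varrho=1/(2\sqrt n)$. Finally, shrink $\mathcal U$ so that all $g_p$ are
positive on it.
\end{proof}

\begin{remark}
The exponent $1/3$ is sharp for this $Q_*$. Take $k$ indices from
$\{1,\ldots,m\}$, and let $R$ be the matrix \eqref{eq:Qgamma} of order $k$
whose first column is constant. Its other columns have zero sum, so $E$
vanishes on them and each contributes $1-O(1/k)$ to $F(R)$. The first column
contributes at least $K\sigma^3k^{3/2}-1$. Since $F(I)\leq k$, we obtain
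$F(R)-F(I)\geq4\sigma k^{3/2}-O(1)$. This is positive when $k$ is a large
multiple of $n^{1/3}$.
\end{remark}

\section{The fourth-order cumulant tensor case}\label{sec:fourth}

Now let $d=4$. We proceed in two stages. We first construct a core of twelve
outputs that maximizes an auxiliary function locally. We then attach many
further sources, whose outputs absorb almost all of the dominant source. The
auxiliary function describes their effect on the core in the limit.

\subsection{The core}
We write $P_i$ for row $i$ of $P\in\ON{12}$, and
$\|\xi\|_4^4=\sum_p\xi_p^4$.

\begin{lemma}\label{lem:core}
There is $\Lambda>0$ such that the function
\[
\Phi(P,\xi)=\sum_{i=1}^{11}\|P_i\|_4^4+4P_0\xi-\Lambda^{-3}\|\xi\|_4^4,
\qquad (P,\xi)\in\ON{12}\times\RR^{12},
\]
has a nondegenerate local maximizer $(P^*,\xi^*)$ at which
\[
\bar g_p:=\sum_{i=1}^{11}(P^*_{ip})^4-\Lambda^{-3}(\xi^*_p)^4>0
\qquad(0\leq p\leq11).
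\]
\end{lemma}

\begin{proof}
Suppose that the entries of $P_0$ are positive. Then $\Phi(P,\cdot)$ has a
nondegenerate maximum at $\xi_p=\Lambda P_{0p}^{1/3}$. Its value is
\eqref{eq:Lpsi} with $m=11$ and $\psi(x)=3\Lambda x^{4/3}$. The Hessian of
this reduced function at a stationary point is the Schur complement of the
$\xi$-block in the Hessian of $\Phi$. It therefore suffices to apply
Lemma~\ref{lem:family} with $\chi(x)=\Lambda x^{1/3}$.

Take $P^*=Q_\gamma$ with $\gamma=(3/5)^3\sigma$, that is,
$\sigma^{-2}=11+(3/5)^6$. Then $B=\Lambda\sigma^{-2/3}$,
$B_0=\frac{25}9B$, $\chi'(\gamma)=B_0/3$ and $\chi'(\sigma)=B/3$.
Choose $\Lambda$ so that $B=9(\mu+\gamma\nu)/(16\gamma)$, which is
\eqref{eq:stat}. Substitution gives the following values, each with an error
below $10^{-4}$:
\[
\begin{array}{llll}
\gamma=0.06499,&\nu=0.09053,&\tau=0.09682,&\omega=0.07331,\\
\lambda=0.73767,&\mu=0.72769,&B=6.3493,&B_0=17.6369,\\
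S_0=6.3970,&S_1=0.0429,&h_1=-0.7095,&h_2=-0.3286,\\
C_{11}=-4.7701,&C_{22}=-0.2324,&C_{12}=-0.9499.&
\end{array}
\]
Thus $C_{11}C_{22}>1.1>0.91>C_{12}^2$, and Lemma~\ref{lem:family} applies.
Finally,
\[
\bar g_0=11\sigma^4-B_0\gamma^2>0.015,\qquad
\bar g_p=(1-\tau)^4+10\tau^4-B\sigma^2>0.09\quad(p\geq1).\qedhere
\]
\end{proof}

\subsection{Attaching the remaining sources}

\begin{proof}[Proof of Theorem~\ref{thm:kurt}]
Let $\delta>0$ be a small constant, to be fixed in Step~1. Put
\[
N=n-12,\qquad W=\delta\sqrt N,\qquad h=1/W,\qquad K=\Lambda^{-3}W^4 .
\]
Let $\kappa_0=-K$, let $\kappa_i=1$ for $1\leq i\leq11$, and let
$\kappa_i=W$ for $i\geq12$. Write $L=\sum_pg_p$. Define
\[
w=N^{-1/2}\sum_{i\geq12}e_i,\qquad
Y=\operatorname{span}(e_0,\ldots,e_{11},w),\qquad V'=Y^\perp .
\]

\emph{Step 1: a maximizer among the matrices that fix $V'$ pointwise.}
For $(P,\xi)$ near $(P^*,\xi^*)$ and small $h$, put
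$Z=(I-h^2\xi\xi^\T)^{1/2}$. Let $Q(P,\xi)$ be the identity on $V'$. On $Y$,
in the basis $(e_0,\ldots,e_{11},w)$, let it be
\[
R=\begin{bmatrix}
h\xi^\T&\sqrt{1-h^2\|\xi\|^2}\\
P_1Z&-hP_1\xi\\ \vdots&\vdots\\ P_{11}Z&-hP_{11}\xi\\
-P_0Z&hP_0\xi
\end{bmatrix}.
\]
This matrix is orthogonal. For $h>0$, the pair $(P,\xi)$ is recovered smoothly
from $R$, and $\dim\ON{12}+12=\dim\ON{13}$. Hence $(P,\xi)$ is a local
parametrization of $\ON{13}$. With $t=1-hP_0\xi$, the entries of $Q(P,\xi)$
outside its leading $12\times12$ block are
\[
\frac{R_{iw}}{\sqrt N}\quad(i<12\leq p),\qquad
\frac{R_{wp}}{\sqrt N}\quad(p<12\leq i),\qquad
I_{ip}-\frac tN\quad(i,p\geq12).
\]
Summing fourth powers and using $1/N=h^2\delta^2$, we find that
$L(Q(P,\xi))$ equals a term independent of $(P,\xi)$ plus
\begin{align*}
\Phi_{h,\delta}(P,\xi)={}&
\sum_{i=1}^{11}\bigl(\|P_iZ\|_4^4+h^6\delta^2(P_i\xi)^4\bigr)
+4P_0\xi-\Lambda^{-3}\|\xi\|_4^4\\
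&+\Lambda^{-3}\delta^2\bigl(2\|\xi\|^2-h^2\|\xi\|^4\bigr)
+h\delta^2\bigl(\|P_0Z\|_4^4+6t^2\bigr)+h^3\delta^4(t^4-4t^3).
\end{align*}
This expression is jointly smooth in $(P,\xi,h,\delta)$ near
$(P^*,\xi^*,0,0)$, and $\Phi_{0,0}=\Phi$. By Lemma~\ref{lem:core} and the
implicit function theorem, $\Phi_{h,\delta}$ has a nondegenerate local
maximizer that tends to $(P^*,\xi^*)$ as $(h,\delta)\to(0,0)$. Let $Q_*$ be
the corresponding matrix. For $p<12$,
\[
g_p(Q_*)=\sum_{i=1}^{11}(P_iZ)_p^4-\Lambda^{-3}\xi_p^4+h\delta^2(P_0Z)_p^4
\longrightarrow\bar g_p>0 .
\]
Fix $\delta>0$ so small that, for all sufficiently small $h$, this maximizer
exists, stays in a bounded set, and has $g_p(Q_*)>0$ for $p<12$. From now on
$N\to\infty$, and implied constants may depend on $\delta$. For $p\geq12$,
\[
g_p(Q_*)\geq W(1-t/N)^4-\Lambda^{-3}\delta^4>0 .
\]
Hence $f=L$ near $Q_*$.

\emph{Step 2: the remaining directions.}
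Both $L$ and $Q_*$ are invariant under simultaneous permutations of the last
$N$ row and column indices. The isotypic components of the skew-symmetric
matrices are $\bigwedge^2Y$, $Y\wedge V'$ and $\bigwedge^2V'$, and the first
consists of the invariant ones. The invariant matrix $S-S^\T$ thus lies in
$\bigwedge^2Y$. It vanishes by Step~1, so $Q_*$ is stationary on $\ON n$.
The three components are $H$-orthogonal, and $H$ is negative definite on
$\bigwedge^2Y$ by Step~1.

On $V'$, the matrix $S$ acts as multiplication by $W\lambda'$, where
$\lambda'=(1-t/N)^3+(t/N)^3=1+O(1/N)$. For nonzero
$\Omega\in\bigwedge^2V'$, it follows that
\[
H(\Omega)=W(3t^2/N^2-\lambda')\|\Omega\|_F^2<0 .
\]

By Schur's lemma, it remains to treat $\Omega=x\wedge u$ with unit vectors
$x\in Y$ and $u\in V'$. Here $X=\Omega Q_*=xu^\T-u(Q_*^\T x)^\T$.
Note that $K/N=\Lambda^{-3}\delta^2W^2$ and $R_{0w}^2=1+O(W^{-2})$.
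We estimate the sum in \eqref{eq:H} by rows.
\begin{itemize}
\item Row $0$ contributes $-3(K/N)R_{0w}^2x_0^2=-3(K/N)x_0^2+O(1)$.
\item Rows $1,\ldots,11$ contribute $O(1)$.
\item In the other rows, the off-diagonal weights are $O(W/N)$. The diagonal
weights are $O(W)$, and $\sum_{i\geq12}X_{ii}^2=O(1/N)$. These rows
contribute $O(W/N)$.
\end{itemize}

Next we estimate $S$ on $Y$. First,
$S_{00}=-K\sum_p(Q_*)_{0p}^4=-K/N+O(1)$. Rows $1,\ldots,11$ of $M$ have norm
at most one. Since $S$ is symmetric, its entries with an index in
$\{1,\ldots,11\}$ are $O(1)$. Moreover $\|M^\T w-Ww\|=O(W/N)$, which gives
\[
w^\T Se_0=WR_{0w}+O(1)=W+O(1),\qquad w^\T Sw=WR_{ww}+O(1)=O(1).
\]
Write $x_w=w^\T x$. Using $2|x_0x_w|\leq2x_0^2+\frac12$, we obtain
\[
H(\Omega)=-\frac{2K}{N}x_0^2-2Wx_0x_w-W+O(1)
\leq-2\Bigl(\frac KN-W\Bigr)x_0^2-\frac W2+O(1).
\]
This is negative for large $N$, because $K/N$ is of order $W^2$. Thus $Q_*$ is
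a nondegenerate local maximizer of $f$.

\emph{Step 3: the estimates.}
The entries in row $0$ of $Q_*$ are $h\xi_p$ and $R_{0w}/\sqrt N$, which are
$O(N^{-1/2})$. Also
\[
f(Q_*)=L(Q_*)\leq11+NW=O(N^{3/2}),\qquad
f_{\max}\geq K=\Lambda^{-3}\delta^4N^2 .\qedhere
\]
\end{proof}

\section{Explicit examples}\label{sec:examples}

The constants in the preceding proofs were not optimized. The following
instances have moderate size. All decimals come from substituting the stated
exact data into Lemma~\ref{lem:family} and \eqref{eq:f}.

\subsection{A Jacobi trap with 817 skewed sources}
Let $d=3$, $m=816$ and $\gamma=1/50$. Then $\sigma=7/200$ and $\tau=1/800$,
and \eqref{eq:K} gives $K=39979/12$. At $Q_*=Q_\gamma$ we have
\[
g_0=\tfrac1{120},\quad g_p\approx0.8534\ \ (p\geq1),\quad
h_1=-1,\quad h_2\approx-16.7,\quad
C\approx-\begin{bmatrix}117.6&1.00\\1.00&0.94\end{bmatrix}.
\]
So $Q_*$ is a nondegenerate local maximizer, and $f(Q_*)<0.17f_{\max}$.

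To check that it is $2$-optimal, take two columns $p,q$ with
$a=g_p\geq b=g_q$. By stationarity,
\[
\zeta:=\sum_i\kappa_i(Q_*)_{ip}^2(Q_*)_{iq}
=\sum_i\kappa_i(Q_*)_{ip}(Q_*)_{iq}^2 .
\]
In this example $\zeta<0$ for every pair. Put $\alpha=6|\zeta|/(a+b)$ and
$\beta=(a-b)/(a+b)<1$. After a rotation through $\theta$, the sum of the two
cumulants is $(a+b)\phi(\theta)$, where
\[
\phi(\theta)=x^3-\alpha xy^2-\beta y^3,\qquad (x,y)=(\cos\theta,\sin\theta).
\]
Their difference is $\pm(a+b)\phi(\theta+\pi/2)$. The sum of their absolute
values is therefore $(a+b)\max\{|\phi(\theta)|,|\phi(\theta+\pi/2)|\}$.
It suffices to show that $|\phi|<1$ when $x\geq0$ and $y\neq0$.

If $x^3\geq\alpha xy^2$, then $|\phi|\leq x^3+\beta|y|^3<1$. Otherwise
$|\phi|\leq\alpha xy^2+\beta|y|^3-x^3$, and we bound this in two ways.
\begin{itemize}
\item It is at most $\sqrt{\alpha^2+\beta^2}$, which is below one if
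$9\zeta^2<ab$. For $p,q\geq1$ we have $\zeta\approx-0.1441$, and
$9\zeta^2<0.19<0.72<ab$.
\item Since $|y|^3\leq1-\frac32x^2+\frac12x^4$, it is at most
$\beta+\alpha x-\frac32\beta x^2$. This is below one if $3\zeta^2<(a-b)b$.
For $q=0$ we have $\zeta=-7/150$, and $3\zeta^2<0.0066<0.0070<(a-b)b$.
\end{itemize}
Hence Proposition~\ref{prop:trap} applies with $k=2$.

\subsection{A spurious kurtosis maximum with twelve sources}
Let $d=4$, $m=11$ and $\gamma=5/28$, so that
\[
Q_\gamma=\frac1{28}\begin{bmatrix}5&\sqrt{69}\,\one^\T\\
\sqrt{69}\,\one&28I_{11}-3\one\one^\T\end{bmatrix}.
\]
Take $\kappa=(-K,1,\ldots,1)$ with $K=785/11$, so that $\chi(x)=-Kx^3$.
Both sides of \eqref{eq:stat} equal $15700/28^3$, and $h_1=-19/28$.
The other quantities, multiplied by $28^4$, are
\[
\begin{array}{lll}
g_0:\ 52371-625K,&g_p:\ 391435-4761K,&h_2:\ 177584-9104K,\\[1mm]
C_{11}:\ -285076-109292K,&C_{22}:\ -51944,&C_{12}:\ -20344\sqrt{759}.
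\end{array}
\]
Thus all $g_p$ are positive, $h_2<0$, and
$C_{11}C_{22}>1.11>0.84>C_{12}^2$. The matrix $Q_\gamma$ is a nondegenerate
local maximizer with $f\approx0.937$, whereas $f_{\max}\approx82.4$.
Up to scaling, these are the kurtoses of eleven uniform sources and one
Bernoulli--Gaussian source that is active with probability $11/325$.
This point is not a Jacobi trap: rotating columns $1$ and $2$ through $\pi/4$
raises their contribution from about $0.17$ to about $1.52$.

\section{Conclusion}\label{sec:conclusion}

For the real absolute-skewness contrast, convergence of a Jacobi-type
algorithm does not imply separation, even in the exact ICA model. In large
dimension, one dominant source can create a trap for every monotone method
that updates at most $cn^{1/3}$ outputs at a time. For the real
absolute-kurtosis contrast with mixed signs, local optimality does not
guarantee any fixed fraction of the optimal value. We have not determined
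whether exact plane rotations can be trapped from an open set in the kurtosis
case. The constructions also leave the complex models and the squared
contrasts of \cite{comon1994} undecided.

\appendix
\section{Proof of the trapping criterion}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
Put $f_*=f(Q_*)$. Decrease $\varrho$ so that $Q_*$ is the only maximizer of
$f$ on $\mathcal B=\{Q\in\ON n:\|Q-Q_*\|_F\leq\varrho\}$. We claim that some
$\eta>0$ has the following property. If $Q\in\mathcal B\Pi$, $G$ is a
$k$-block transformation, and both $f(Q)$ and $f(QG)$ are at least
$f_*-3\eta$, then $QG\in\mathcal B\Pi$.

Otherwise there are counterexamples $(Q^j,G^j)$ for a sequence $\eta_j\to0$.
The function $f$ is invariant under right multiplication by $\Pi$, and
conjugation by $\Pi$ preserves $k$-block transformations. We may therefore
assume that $Q^j\in\mathcal B$. Then $f(Q^j)\to f_*$ forces $Q^j\to Q_*$.
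The $k$-block transformations form a compact set, so $G^j\to G$ along a
subsequence, and $f(Q_*G)\geq f_*$. By $k$-optimality, $G\in\Pi$. Since
$Q^jG^jG^{-1}\to Q_*$, we get $Q^jG^j\in\mathcal B\Pi$ for large $j$ in the
subsequence. This contradiction proves the claim.

Let $\mathcal U$ be the set of interior points of $\mathcal B$ at which
$f>f_*-\eta$. For an ascent sequence of $\widetilde f$ that starts in
$\mathcal U$,
\[
f(Q_t)\geq\widetilde f(Q_t)-\eta\geq\widetilde f(Q_0)-\eta
\geq f(Q_0)-2\eta>f_*-3\eta .
\]
By the claim and induction, $Q_t\in\mathcal B\Pi$ for all $t$. Both
conclusions follow.
\end{proof}

\end{document}
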